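# Rank Reduction of Correlation Matrices: A Short Convergence Proof for Safeguarded Majorization, and a Counterexample without the Safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of Pietersz & Groenen (2004) asserts that their majorization algorithm for the nearest low-rank correlation matrix meets any gradient tolerance from any starting point. We show that this statement is false. It fails for a positive definite 4 × 4 correlation matrix with equal weights, rank 2 and a suitable starting point. A change to one test repairs it: a row is updated only if the vector to be normalized is longer than a small positive threshold, proportional to the tolerance. For this safeguarded algorithm we prove the full conclusion, for all matrices, nonnegative weights and starting points, with an explicit bound on the number of iterations. The proof consists of completing a square and applying the triangle inequality. For the original algorithm, we obtain the conclusion whenever the continuity assumed in the original proof holds, whenever the starting fit satisfies an explicit inequality, and for all matrices of order at most 3.

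**Key words:** rank, correlation matrix, majorization, global convergence, counterexample

**JEL Classification:** C61, G13

## 1 Introduction

In this paper, we examine the convergence of the majorization algorithm of Pietersz & Groenen (2004). We begin with the problem that it addresses. To drive $n$ correlated interest rates by $d$ Brownian factors, one approximates their correlation matrix $\mathbf R=(r_{ij})$ by the inner products of $n$ unit vectors in $\mathbb R^d$. With these vectors as the rows of a matrix $\mathbf X$, the task is to

$$
\text{minimize}\quad f(\mathbf X):=\frac1c\sum_{i<j}w_{ij}\big(r_{ij}-\langle \mathbf x_i,\mathbf x_j\rangle\big)^2\quad\text{subject to}\quad \|\mathbf x_1\|=\dots=\|\mathbf x_n\|=1. \tag{1}
$$

Throughout, $\mathbf R$ is any real symmetric matrix, the weights satisfy $w_{ij}=w_{ji}\ge0$, and $c:=4\sum_{i<j}w_{ij}>0$. All points $\mathbf X$ have unit rows.

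Write $\mathbf P_{\mathbf x}:=\mathbf I-\mathbf x\mathbf x^T$. The gradient $\nabla f(\mathbf X)$ along the constraint set (see Grubišić & Pietersz 2004, Section 4) has rows

$$
\mathbf g_i(\mathbf X)=\frac2c\sum_{j\ne i}w_{ij}\big(\langle\mathbf x_i,\mathbf x_j\rangle-r_{ij}\big)\mathbf P_{\mathbf x_i}\mathbf x_j. \tag{2}
$$

Given $\varepsilon>0$, we call $\mathbf X$ a *solution* if $\|\nabla f(\mathbf X)\|_F<\varepsilon$. The gradient displayed in Pietersz & Groenen (2004, Equation (10)) omits the projection. It has to be included, since for $n=2$, $d=1$, $r_{12}=0$ the unprojected gradient vanishes at no feasible point. Projection does not increase norms, so our counterexample applies under either reading.

The algorithm visits the rows in turn. For each row it computes a vector $\mathbf z$ and, if $\mathbf z\neq\mathbf 0$, replaces the row by $\mathbf z/\|\mathbf z\|$. Theorem 1 of Pietersz & Groenen (2004) claims that every run either stops at a solution, or is an infinite sequence of non-solutions whose accumulation points are all solutions. The non-solutions form a compact set, so the second alternative cannot occur. The claim is therefore equivalent to the following.

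> **(GC)** For each $\varepsilon>0$ and each starting point, a solution is reached in finitely many iterations.

No proof of (GC) for the algorithm exactly as published is possible, and we do not claim one. Our results are these:

(i) If the test $\mathbf z\ne\mathbf 0$ is replaced by $\|\mathbf z\|>\delta$, with $0<\delta\le c\varepsilon/(4\sqrt n)$, then (GC) holds with no further assumption (Theorem 1).

(ii) The original algorithm reaches a solution if its iteration map is continuous at one accumulation point of the iterates, or if $f$ starts below an explicit level, or if $n\le3$ (Corollary 1).

(iii) The original algorithm violates (GC) for an instance with $n=4$, $d=2$, equal weights and positive definite $\mathbf R$ (Theorem 2).

The proof of Theorem 1 needs no compactness, no subsequences, no continuity of the algorithm and no general convergence theorem.

The paper proceeds in four steps. First, we review the available convergence arguments. Second, we write the majorization step as an identity. Third, we state the algorithm and prove the positive results. Fourth, we construct the counterexample. Conclusions follow.

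## 2 Literature Review

We discuss four lines of earlier work, indicating for each what it gives for (GC).

First, Pietersz & Groenen (2004) adapt the subsequence argument of Zangwill (1969). They assert that the iteration map is continuous. However, $\mathbf z/\|\mathbf z\|$ has no limit at $\mathbf z=\mathbf 0$, and nothing in their argument keeps the iterates away from such points.

Second, there are general theories of block majorization on manifolds. Peng & Vidal (2023, Theorem 2) obtain stationary limit points when the majorizing functions have unique minimizers. This fails here when $\mathbf z=\mathbf 0$. Li, Balzano, Needell & Lyu (2023, Corollary 1.1) obtain convergence and complexity bounds on products of Stiefel manifolds, by means of Riemannian geometry. They require the majorizing function to exceed the objective by a positive multiple of the squared step. Here the excess is a singular quadratic form in the step, see (4), so that requirement is not guaranteed.

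Third, normalized row updates have been studied for objectives that are linear in each row. This work is closest to our positive results. Wang, Chang & Kolter (2017, Theorem 3.1) treat the cyclic order, either by assuming that the normalizing lengths stay above a positive constant or by introducing a step size. Erdogdu, Ozdaglar, Parrilo & Vanli (2018) need no such assumption, but select rows greedily or at random. Both papers use an exact formula for the gain of an update, which is the case $\mathbf C=\mathbf 0$ of (5) below. Pairing a decrease estimate with a bound on the gradient in terms of the step is also standard, see Bolte, Sabach & Teboulle (2014). Skipping updates below a threshold is familiar from the threshold Jacobi method (Golub & Van Loan 1996). Theorem 1 is a direct combination of these known devices.

Fourth, cyclic methods are known to fail in other settings. Powell (1973) showed that coordinate descent can cycle near non-stationary points, and his example inspired ours. Won, Zhou & Lange (2018, Section 3.2) exhibit an oscillation of block ascent on Stiefel manifolds. It starts at a stationary point and depends on a choice among tied maximizers. In our example every update is uniquely determined and the gradient stays away from zero. We know of no earlier counterexample to (GC).

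## 3 Majorization

In this section, we derive the row update while keeping the remainder that is usually discarded. Fix all rows except row $i$, whose current value is $\mathbf y$. Define

$$
\mathbf B:=\sum_{j\ne i}w_{ij}\mathbf x_j\mathbf x_j^T,\qquad \mathbf a:=\sum_{j\ne i}w_{ij}r_{ij}\mathbf x_j,\qquad \mathbf C:=\lambda\mathbf I-\mathbf B,\qquad \mathbf z:=\mathbf C\mathbf y+\mathbf a, \tag{3}
$$

where $\lambda$ is the largest eigenvalue of $\mathbf B$. Thus $\mathbf 0\preceq\mathbf C\preceq\lambda\mathbf I$.

Let $f_i(\mathbf x)$ be the value of $f$ when row $i$ is the unit vector $\mathbf x$. Then $cf_i(\mathbf x)=\text{const}+\mathbf x^T\mathbf B\mathbf x-2\mathbf a^T\mathbf x$. Since $\mathbf x^T\mathbf B\mathbf x=\lambda-\mathbf x^T\mathbf C\mathbf x$, completing the square gives

$$
cf_i(\mathbf x)=\text{const}-2\mathbf z^T\mathbf x-(\mathbf x-\mathbf y)^T\mathbf C(\mathbf x-\mathbf y). \tag{4}
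$$

Dropping the last term yields the majorizing function of Pietersz & Groenen (2004). It is minimized by any unit vector $\mathbf x$ with $\mathbf z=\|\mathbf z\|\mathbf x$. For such $\mathbf x$, put $\mathbf h:=\mathbf x-\mathbf y$. Because $2\mathbf x^T\mathbf h=\|\mathbf h\|^2$, Equation (4) gives

$$
c\big(f_i(\mathbf y)-f_i(\mathbf x)\big)=\|\mathbf z\|\,\|\mathbf h\|^2+\mathbf h^T\mathbf C\mathbf h\ \ge\ \|\mathbf z\|\,\|\mathbf h\|^2. \tag{5}
$$

Differentiating (4) along the sphere at $\mathbf y$, and using $\mathbf P_{\mathbf y}\mathbf y=\mathbf 0$, we find the gradient of row $i$ just before its update:

$$
\mathbf g_i=-\frac2c\,\mathbf P_{\mathbf y}\mathbf z=-\frac2c\,\|\mathbf z\|\,\mathbf P_{\mathbf y}\mathbf h. \tag{6}
$$

## 4 The Algorithm and Convergence Analysis

The algorithm is displayed below with a threshold $\delta\ge0$. The choice $\delta=0$ is the original algorithm.

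> **Algorithm 1.** Input: $\mathbf R$, the weights, a starting point $\mathbf X$, $\varepsilon>0$ and $\delta\ge0$.
>
> For $k=0,1,2,\dots$:
>
> 1. Set $\mathbf X^{(k)}:=\mathbf X$. Stop if $\mathbf X^{(k)}$ is a solution.
> 2. (*Sweep $k$.*) For $i=1,\dots,n$: compute $\mathbf z$ by (3) from the current $\mathbf X$. If $\|\mathbf z\|>\delta$, replace row $i$ by $\mathbf z/\|\mathbf z\|$.

As in the convergence analysis of Pietersz & Groenen (2004, Section 4.1), the starting point is arbitrary and the algorithm stops exactly at solutions. Their pseudo-code also demands a small improvement in $f$ before stopping. That extra demand has no bearing on whether a solution is reached.

### 4.1 Global Convergence

Let $K:=2+\max_{i\ne j}|r_{ij}|$. Let $m_k$ be the smallest value of $\|\mathbf z\|$ among the replacements made in sweep $k$. The proof below shows that every sweep makes at least one.

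**Theorem 1 (Global convergence)** *Let $\varepsilon>0$ and $0\le\delta\le c\varepsilon/(4\sqrt n)$. For every starting point, the sweeps performed by Algorithm 1 satisfy*

$$
\sum_k m_k\ \le\ \frac{4ncK^2f(\mathbf X^{(0)})}{\varepsilon^2}. \tag{7}
$$

*In particular, if $\delta>0$, the algorithm stops at a solution after at most $4ncK^2f(\mathbf X^{(0)})/(\delta\varepsilon^2)$ sweeps.*

*Proof:* Suppose that sweep $k$ is performed, and let $s$ be the largest distance by which it moves a row. As $\mathbf X^{(k)}$ is not a solution, some $i$ has $\|\mathbf g_i(\mathbf X^{(k)})\|\ge\varepsilon/\sqrt n$. Let $\mathbf Y$ be the current point when the sweep arrives at row $i$. Note that $\sum_{j\ne i}w_{ij}\le c/4$, so that $\|\mathbf z\|\le\operatorname{tr}\mathbf B+\|\mathbf a\|\le Kc/4$.

By (6), $\|\mathbf g_i(\mathbf Y)\|$ is at most $2\delta/c$ if row $i$ is skipped, and at most $Ks/2$ if it is replaced. From $\mathbf X^{(k)}$ to $\mathbf Y$, row $i$ is unchanged and every other row moves by at most $s$. Hence the $j$th summand in (2) changes by at most $w_{ij}(2+|r_{ij}|)s$, and $\mathbf g_i$ changes by at most $Ks/2$. The triangle inequality gives

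$$
\frac{\varepsilon}{\sqrt n}\le\frac{2\delta}{c}+Ks,\qquad\text{so that}\qquad s\ge\frac{\varepsilon}{2K\sqrt n}. \tag{8}
$$

By (5), no replacement increases $f$, and the one that moves a row by $s$ lowers $cf$ by at least $m_ks^2\ge m_k\varepsilon^2/(4nK^2)$. Summing over $k$ and using $f\ge0$ proves (7). The last assertion follows from $m_k>\delta$. □

### 4.2 The Original Algorithm

The safeguarded and original runs coincide as long as all lengths $\|\mathbf z\|$ exceed $\delta$. Moreover, (7) holds for $\delta=0$, so the original algorithm can run forever only if $\sum_k m_k<\infty$. We record three cases in which it must stop. The first contains everything that the argument of Pietersz & Groenen (2004) establishes when its continuity premise is true. Let $A$ denote the map that performs one sweep with $\delta=0$.

**Corollary 1 (Convergence without the safeguard)** *For every $\varepsilon>0$, Algorithm 1 with $\delta=0$ stops at a solution in each of the following cases:*

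(i) *$A$ is continuous at some accumulation point of the sequence $A^k(\mathbf X^{(0)})$;*

(ii) *$cf(\mathbf X^{(0)})<\min_i\sum_{j\ne i}w_{ij}(r_{ij}^2+1/d)$;*

(iii) *$n\le3$.*

*Proof:* Suppose that the run is infinite. The values $f(\mathbf X^{(k)})$ then decrease to a limit.

(i) At the given accumulation point $\mathbf X^*$, continuity yields $f(A(\mathbf X^*))=f(\mathbf X^*)$ and, by (8), $A(\mathbf X^*)\ne\mathbf X^*$. But by (5), a sweep that moves a row strictly lowers $f$.

(ii) We have $\mathbf y^T\mathbf B\mathbf y\le\lambda$ and $\lambda\ge\operatorname{tr}\mathbf B/d$. Therefore, at every visit to a row,

$$
\begin{aligned}
2\|\mathbf z\|\ge2\mathbf y^T\mathbf z&=2\lambda-\mathbf y^T\mathbf B\mathbf y+\sum_{j\ne i}w_{ij}r_{ij}^2-\sum_{j\ne i}w_{ij}\big(r_{ij}-\langle\mathbf y,\mathbf x_j\rangle\big)^2\\
&\ge\sum_{j\ne i}w_{ij}\big(r_{ij}^2+1/d\big)-cf(\mathbf X^{(0)}).
\end{aligned}
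$$

So the $m_k$ are bounded away from zero, contradicting (7).

(iii) Equations (5) and (6) hold at every visit, with $\mathbf x=\mathbf y$ if $\mathbf z=\mathbf 0$. The decreases in (5) tend to zero. Since $\|\mathbf z\|$ and $\lambda$ are bounded and $\|\mathbf C\mathbf h\|^2\le\lambda\mathbf h^T\mathbf C\mathbf h$, both $\|\mathbf z\|\,\|\mathbf h\|$ and $\mathbf C\mathbf h$ tend to zero. Hence $\mathbf g_1(\mathbf X^{(k)})\to\mathbf 0$ by (6). By (4), the gradient of a row just after its visit is $-(2/c)\mathbf P_{\mathbf x}\mathbf C\mathbf h$, so $\mathbf g_n(\mathbf X^{(k)})\to\mathbf 0$ too.

For $n=3$ one row remains. Equation (2) shows that $\sum_i(\mathbf g_i\mathbf x_i^T-\mathbf x_i\mathbf g_i^T)=\mathbf 0$. The $i$th term has Frobenius norm $\sqrt2\|\mathbf g_i\|$, so $\|\mathbf g_2\|\le\|\mathbf g_1\|+\|\mathbf g_3\|$. Thus $\nabla f(\mathbf X^{(k)})\to\mathbf 0$, a contradiction. □

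Any iterate may be regarded as the starting point, so condition (ii) can be checked during a run. For example, the matrix behind Table 2 of Pietersz & Groenen (2004) has $n=10$, equal weights and all $r_{ij}>0.76$. Condition (ii) then holds once $f<0.028$, and the values reported there are below $0.0006$.

## 5 A Counterexample

In this section, we show that the termination statement of Theorem 1 does not extend to $\delta=0$. The example has the smallest possible dimensions: $n\le3$ is excluded by Corollary 1, and for $d=1$ the gradient (2) is identically zero.

**Theorem 2 (Failure without the safeguard)** *Let $n=4$, $d=2$, all $w_{ij}=1$, and consider the positive definite correlation matrix*

$$
\mathbf R=\begin{pmatrix}1&0&r&0\\0&1&0&r\\r&0&1&0\\0&r&0&1\end{pmatrix},\qquad r=\frac{552}{625}.
$$

*There is a starting point from which Algorithm 1, with $\delta=0$ and any $0<\varepsilon\le1/25$, never stops. Every update has $\mathbf z\ne\mathbf 0$, and $\|\nabla f\|_F>1/25$ at every iterate and at every accumulation point.*

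The idea is to let the rows travel around the unit circle, each new row landing at a nearly constant angle $\theta$ beyond the one computed before it.

*Proof:* Identify $\mathbb R^2$ with $\mathbb C$. For $|x|=1$ we have $\langle x,y\rangle x=(y+x^2\bar y)/2$. With $S:=\sum_{j\ne i}x_j^2$, it follows that

$$
\mathbf By=\tfrac12(3y+S\bar y),\qquad\lambda=\tfrac12(3+|S|),\qquad\mathbf Cy=\tfrac12(|S|y-S\bar y).
$$

Define $\theta\in(0,\pi/2)$ and $\omega$ by $\omega=e^{2\mathrm i\theta}=(-24+7\mathrm i)/25$. For small real numbers $u_0,u_1,\dots$, to be chosen below, put

$$
\xi_0:=1,\qquad\xi_{t+1}:=\xi_t\,e^{\mathrm i(\theta+u_t)}.
$$

We will arrange that $\mathbf X^{(k)}$ has the rows $\xi_{4k},\dots,\xi_{4k+3}$. For this, the algorithm must replace $\xi_t$ by $\xi_{t+4}$ when the other rows are $\xi_{t+1},\xi_{t+2},\xi_{t+3}$, for every $t\ge0$.

First, we express this requirement in terms of the $u_t$. By the form of $\mathbf R$, the update of $\xi_t$ has $\mathbf a=r\xi_{t+2}$. Rotating $\xi_{t+2}$ to $1$ shows that $\mathbf z=\xi_{t+2}Z(u_t,u_{t+1},u_{t+2})$, where

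$$
\begin{gathered}
Z(u_0,u_1,u_2):=\tfrac12(|S|y-S\bar y)+r,\\
S=1+\bar\omega e^{-2\mathrm iu_1}+\omega e^{2\mathrm iu_2},\qquad y=\bar\omega e^{-\mathrm i(u_0+u_1)}.
\end{gathered} \tag{9}
$$

So we need $Z(u_t,u_{t+1},u_{t+2})$ to be a *positive* multiple of $\xi_{t+4}/\xi_{t+2}=\omega e^{\mathrm i(u_{t+2}+u_{t+3})}$.

Second, we linearize. At the origin $S=-23/25\ne0$, so $Z$ is smooth there. Write $\doteq$ for equality up to terms of second order. Then

$$
25S\doteq-23-14(u_1+u_2)+48\mathrm i(u_1-u_2),\qquad25\operatorname{Re}y\doteq-24-7(u_0+u_1).
$$

Since $|S|\doteq-\operatorname{Re}S$, we have $Z\doteq|S|\operatorname{Re}y-\tfrac{\mathrm i}2(\operatorname{Im}S)\,\omega+r$. The constant terms cancel because $23\cdot24=552$, leaving

$$
625Z\doteq-161(u_0+u_1)-336(u_1+u_2)+(168+576\mathrm i)(u_1-u_2). \tag{10}
$$

Now $Z$ is a real multiple of $\omega e^{\mathrm i(u_2+u_3)}$ exactly when

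$$
F(u_0,u_1,u_2,u_3):=25^3\operatorname{Im}\big(\bar\omega e^{-\mathrm i(u_2+u_3)}Z(u_0,u_1,u_2)\big)
$$

vanishes. By (10),

$$
\begin{aligned}
F&\doteq7(161u_0+329u_1+504u_2)-24\cdot576\,(u_1-u_2)\\
&=1127u_0-11521u_1+17352u_2.
\end{aligned} \tag{11}
$$

Third, we choose the sequence. The polynomial $p(x):=1127-11521x+17352x^2$ satisfies $p(0)>0$, $p(1/4)<0$ and $p(1)>0$. It therefore has roots $0<\rho<\rho'<1$. The sequence $\tau\rho^t$ solves the linearized equations. Appendix A corrects it to an exact solution: for every sufficiently small $\tau>0$ there is a real sequence with

$$
F(u_t,u_{t+1},u_{t+2},u_{t+3})=0\quad\text{and}\quad|u_t-\tau\rho^t|\le\tau^{3/2}\rho^{2t}\qquad\text{for all }t\ge0. \tag{12}
$$

For this sequence, (10) gives, uniformly in $t$,

$$
625\operatorname{Im}Z(u_t,u_{t+1},u_{t+2})=576\,\tau\rho^{t+1}\big(1-\rho+\mathcal O(\sqrt\tau)\big).
$$

For small $\tau$ this is positive, and so is the imaginary part of $\omega e^{\mathrm i(u_{t+2}+u_{t+3})}$. The real multiple provided by (12) is therefore positive. By induction on $t$, the algorithm started at $\xi_0,\dots,\xi_3$ produces exactly the rows $\xi_t$, with $\mathbf z\ne\mathbf 0$ throughout.

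Finally, we evaluate the gradient. Seen from the second row of $\mathbf X^{(k)}$, rows 1, 3 and 4 lie at the angles $-\theta$, $\theta$ and $2\theta$, up to $\mathcal O(\tau\rho^{4k})$. At these angles the contributions of rows 1 and 3 to (2) cancel. As $c=24$,

$$
\|\mathbf g_2(\mathbf X^{(k)})\|=\tfrac1{12}\big|(\cos2\theta-r)\sin2\theta\big|+\mathcal O(\tau\rho^{4k})=\frac{672}{15625}+\mathcal O(\tau\rho^{4k}).
$$

For small $\tau$, this exceeds $1/25=625/15625$ for every $k$ and also in the limit. □

The example concerns exact arithmetic and a specially chosen starting point. We do not claim that such behaviour occurs from the modified principal component start used in practice, or that it survives rounding.

## 6 Conclusions

The global convergence theorem for rank reduction by majorization does not hold as published, even for equal weights and a positive definite matrix. Its conclusion becomes true for all data and all starting points once the test $\mathbf z\ne\mathbf 0$ is replaced by $\|\mathbf z\|>\delta$, with $0<\delta\le c\varepsilon/(4\sqrt n)$. The reason is elementary: every sweep that starts from a non-solution then lowers the objective by a fixed amount. For the original algorithm, Corollary 1(ii) certifies termination once the fit is good enough. We leave open whether the original algorithm always terminates from the modified principal component start.

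## A Existence of a Solution to Equation (12)

We use a contraction argument of the classical Lyapunov–Perron type. Let $E$ be the Banach space of real sequences $v=(v_t)_{t\ge0}$ with

$$
\|v\|_E:=\sup_t|v_t|\rho^{-2t}<\infty.
$$

The shift $(Tv)_t:=v_{t+1}$ has norm $\rho^2$ on $E$. Hence $T/\rho$ and $T/\rho'$ have norm less than 1, and

$$
p(T)=1127\,(I-T/\rho)(I-T/\rho')
$$

has a bounded inverse on $E$, by the Neumann series.

Let $Q$ be $F$ minus its linear part (11), and let $|\cdot|$ denote the maximum norm on $\mathbb R^4$. Since $F$ is smooth near the origin, there is a constant $L$ such that, for all small $\alpha,\beta\in\mathbb R^4$,

$$
|Q(\alpha)|\le L|\alpha|^2,\qquad|Q(\alpha)-Q(\beta)|\le L\max(|\alpha|,|\beta|)\,|\alpha-\beta|.
$$

Take $0<\tau\le1$ small. For $v$ in the closed ball $D:=\{v\in E:\|v\|_E\le\tau^{3/2}\}$, put

$$
u_t:=\tau\rho^t+v_t,\qquad N(v)_t:=Q(u_t,u_{t+1},u_{t+2},u_{t+3}).
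$$

Each of these four arguments is at most $2\tau\rho^t$ in absolute value. Therefore, for $v,v'\in D$,

$$
\|N(v)\|_E\le4L\tau^2,\qquad\|N(v)-N(v')\|_E\le2L\tau\|v-v'\|_E.
$$

Because $p(\rho)=0$, the equations $F(u_t,\dots,u_{t+3})=0$ for $t\ge0$ are equivalent to $p(T)v+N(v)=0$, that is, to

$$
v=-p(T)^{-1}N(v).
$$

If $4L\|p(T)^{-1}\|\sqrt\tau\le1$, the right-hand side maps $D$ into itself and has Lipschitz constant at most $1/2$. By Banach's theorem it has a fixed point in $D$, and the corresponding sequence $(u_t)$ satisfies (12). □
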